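# Logics with a Universal Inductive Inference Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

A scientist is given a background theory and sees the atomic facts about a countable elementary substructure of one of its models. It must converge to the truth-value of a sentence in the whole model. We determine which logics, among those with a recursive syntax and the usual effective closure properties, admit one Turing machine that succeeds whenever any scientist can. They are the countably compact logics whose valid sentences can be located and compared in the limit, in a sense defined below. Keisler's logic and stationary logic qualify. No complete proof procedure is required: the set of validities must be $\Pi^1_1$, but there is an example with a single generalized quantifier in which it has the Turing degree of Kleene's $\mathcal O$.

## 1 Introduction

Call a machine a *universal scientist* if, given a background theory and a sentence, it discovers the truth-value of the sentence in the limit whenever any method can do so. Osherson, Stob & Weinstein (1989), henceforth OSW, constructed such a machine for first-order logic. They then generalized their paradigm in two ways.

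First, they admitted uncountable structures, of which the scientist sees a countable elementary substructure. The universal machine survives (OSW, Theorem 47). Second, they returned to countable structures and admitted stronger logics. They proved that no regular, proper, effective extension of first-order logic with the Löwenheim-Skolem property has a universal scientist in their "PC" sense (OSW, Theorem 53).

We ask what happens when both generalizations are made at once. Which logics then have a universal scientist? The machine of OSW works by searching through proofs, so one would like to know in particular whether a complete method of induction presupposes a complete method of deduction.

These questions seem not to have been raised. Later work treats other universal methods (Osherson, Stob & Weinstein, 1992; Martin & Osherson, 1998), quantified data (Kelly, 1989), and the learning of isomorphism types (Bazhenov, Fokina & San Mauro, 2020). The closest results known to us remain the two theorems of OSW just cited.

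Section 2 defines the combined paradigm and the "effective logics" to which our results apply. Section 3 proves that an effective logic has a universal scientist if and only if it is countably compact and its set of validities is *locatable* and *comparable*. Section 4 shows that this set is then $\Pi^1_1$ and may have the degree of $\mathcal O$, although it is never $\Pi^0_2$-hard for many-one reducibility. The examples come from Section 5, where every enumeration degree is realized by the validities of a countably compact logic with one generalized quantifier.

The two conditions on validity have simple meanings. To locate is to read an infinite list that contains a valid sentence and settle on a finite initial part that contains one. To compare is to read two sentences, exactly one of them valid, and settle on the valid one.

Neither ability requires recognizing valid sentences. Suppose that arguments carry ranks in a linear order, that the ranks in some well-ordered initial segment belong only to sound arguments, and that every valid sentence has an argument with such a rank. A scientist who always trusts the lowest-ranked argument found so far will eventually rest on a sound one, provided there is one to find. It need never know where the initial segment ends.

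## 2 Paradigm

Fix a recursive relational vocabulary VOC with infinitely many symbols of each positive arity. Structures interpret VOC, are nonempty, and may have any cardinality. $N$ is $\{0,1,2,\dots\}$. Recursion-theoretic notation follows Rogers (1967).

**(1) DEFINITION:** An *effective logic* $\mathcal L$ consists of a recursive set SEN of sentences, a satisfaction relation, and a recursive assignment of a finite $V(\theta)\subseteq\mathrm{VOC}$ to each sentence $\theta$. The truth of $\theta$ in $\mathcal S$ depends only on the isomorphism type of $\mathcal S{\restriction}V(\theta)$. We require recursive operations that provide:

(a) for each first-order sentence (with identity), an equivalent sentence with the same vocabulary;

(b) negations and conjunctions, with $V(\varphi\wedge\psi)=V(\varphi)\cup V(\psi)$;

(c) renamings of a sentence along arity-preserving injections of its vocabulary;

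(d) for each sentence $\psi$ and first-order formula $\alpha(x,u)$, a sentence $\langle\alpha\rangle\psi$ that is true in $\mathcal S$ just in case, for some $b$, the set $\{a\mid\mathcal S\models\alpha(a,b)\}$ is nonempty and induces a substructure satisfying $\psi$.

These are effective forms of closure properties of the regular logics of Ebbinghaus (1985). If $u$ does not occur in $\alpha$, then (d) is ordinary relativization.

We identify SEN with $N$ and write VAL for the set of sentences true in all structures. $\mathcal L$ is *countably compact* if every finitely satisfiable subset of SEN is satisfiable.

Let $W\subseteq\mathrm{VOC}$; think of $W$ as the observable vocabulary. A *basic $W$-formula* is an atomic or negated atomic first-order formula over $W$ and identity. $\mathrm{SEQ}_W$ is the set of finite sequences of these, and $var(\sigma)$ is the set of variables in $\sigma$. For any infinite sequence $e$, the initial segment of length $n$ is $\bar e_n$.

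**(2) DEFINITION:** Let $g$ map the variables onto a first-order elementary substructure of $\mathcal S{\restriction}W$. A *$W$-environment for $\mathcal S$ via $g$* is an $\omega$-sequence listing exactly the basic $W$-formulas that $g$ satisfies in $\mathcal S$.

Suppose that a finite assignment $p$ satisfies $\sigma\in\mathrm{SEQ}_W$ in $\mathcal S$. By the Löwenheim-Skolem theorem, $\sigma$ then begins a $W$-environment for $\mathcal S$ via an extension of $p$. We use this fact without further mention.

**(3) DEFINITION:** A *scientist* is a partial function $\Psi$ from $\mathrm{SEN}\times\mathrm{SEQ}_{\mathrm{VOC}}$ to $\{t,f\}$. Let $T\subseteq\mathrm{SEN}$. We say that $\Psi$ *$W$-detects $\theta$ in $T$* if, for every $\mathcal S\models T$ and every $W$-environment $e$ for $\mathcal S$, the value $\Psi(\theta,\bar e_n)$ is the truth-value of $\theta$ in $\mathcal S$ for all but finitely many $n$. If some scientist does so, $\theta$ is *$W$-detectable in $T$*.

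**(4) DEFINITION:** An oracle machine $M$ is a *universal scientist* for $\mathcal L$ if, for all $T$ and $\theta$ and for $W=\mathrm{VOC}$, the scientist $M^T$ $W$-detects $\theta$ in $T$ whenever $\theta$ is $W$-detectable in $T$. It is a *PC-universal scientist* if the same holds for $W=V(\theta)$.

The success criterion is the strong detection of OSW (Definition 44). The two kinds of universality follow their Theorem 47 and Definition 51. Note that the sample need not agree with $\mathcal S$ about sentences that are not first-order.

**(5) EXAMPLE:** Take the logic with the quantifier "there are uncountably many." Let $T$ say that $<$ is an uncountable linear order of one of two kinds. Either it has a first point and each point has countably many predecessors, or it has a last point and each point has countably many successors. Let $\theta$ say that some point has uncountably many predecessors.

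Then $\theta$ is false in every sample. But in models of $T$ it holds exactly when there is a last point, and fails exactly when there is a first point. So it is detectable by the method of OSW (Example 5). Conjecture $t$ when the least variable not yet seen to have a successor precedes the least variable not yet seen to have a predecessor, and conjecture $f$ otherwise.

## 3 A characterization of the logics with universal scientists

**(6) DEFINITION:** Let $A\subseteq N$.

(a) $A$ is *locatable* if there is a recursive function $B$ on finite sequences with the following property. For every infinite sequence $x$ with an entry in $A$, the values $B(\bar x_s)$ converge to some $n$ such that one of $x_0,\dots,x_n$ is in $A$.

(b) $A$ is *comparable* if there is a $\Sigma^0_2$ relation $\prec$ such that, whenever $a\in A$ and $b\notin A$, we have $a\prec b$ and not $b\prec a$.

Comparability is the weak semirecursiveness of Jockusch & Owings (1990), relativized to the halting problem.

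**(7) THEOREM:** The following are equivalent for every effective logic $\mathcal L$.

(a) $\mathcal L$ has a universal scientist.

(b) $\mathcal L$ has a PC-universal scientist.

(c) $\mathcal L$ is countably compact, and VAL is locatable and comparable.

The theorem rests on three lemmas. For an infinite sequence $d$ of pairs from $N\times\mathrm{SEN}$, put $\Gamma_j^d=\{\varphi\mid(j,\varphi)\text{ occurs in }d\}$.

**(8) LEMMA:** (7)c implies (7)a and (7)b.

**(9) LEMMA:** Assume (7)a or (7)b. Then there is a recursive function $B$ such that, whenever some $\Gamma^d_j$ is unsatisfiable, $B(\bar d_s)$ converges to an $n$ for which one of $\Gamma^d_0,\dots,\Gamma^d_n$ is unsatisfiable.

**(10) LEMMA:** Assume (7)a or (7)b. Then VAL is comparable.

PROOF OF THEOREM (7) FROM THE LEMMAS: By Lemma (8), it suffices to derive (c) from either (a) or (b). Lemma (10) gives comparability. To locate a valid sentence among $\psi_0,\psi_1,\dots$, apply Lemma (9) to the sequence of pairs $(j,\neg\psi_j)$.

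For compactness, suppose that $\{\varphi_i\mid i\in N\}$ is finitely satisfiable but unsatisfiable. Let $\rho$ be a finite sequence of pairs of the form $(j,\varphi_i)$, and let $k\in N$. If we continue $\rho$ by $(k,\varphi_0),(k,\varphi_1),\dots$, then $\Gamma_k$ is the only unsatisfiable set presented. Hence $\rho$ has a finite extension of the same form on which $B\geq k$.

Now build $d$ in stages. At stage $k$, append $(0,\varphi_k)$ and then extend so that $B\geq k$. The set $\Gamma^d_0$ is unsatisfiable, yet $B$ diverges on $d$. This contradicts Lemma (9). ■

We prepare for the proofs of the three lemmas with two others. They adapt Lemmas 24 and 13 of OSW. The idea of the first goes back to Blum & Blum (1975).

**(11) LEMMA:** Suppose that $\Psi(\theta,\cdot)$ converges to $t$ on every $W$-environment for $\mathcal S$. Then there are $\sigma\in\mathrm{SEQ}_W$ and $p:var(\sigma)\to|\mathcal S|$ satisfying $\sigma$ such that $\Psi(\theta,\tau)=t$ for every $\tau\supseteq\sigma$ in $\mathrm{SEQ}_W$ that is satisfied in $\mathcal S$ by an extension of $p$.

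We call $(\sigma,p)$ a *locking pair*. It remains one if $\sigma$ and $p$ are extended so that the new assignment satisfies the new sequence.

PROOF: Suppose there is no locking pair. Then any pair $(\sigma,p)$ with $p$ satisfying $\sigma$ extends to another on which $\Psi$ does not give $t$. Alternate such extensions with steps that eventually carry out each of the following countably many tasks:

- assign a value to a given variable $v$, if it has none, and append $v=v$;
- append a given basic formula, once its variables have values, if it is true;
- given a first-order $W$-formula $\exists y\,\chi$ whose free variables have values that make it true, assign a witness to a new variable $w$ and append $w=w$.

By the Tarski-Vaught test, the result is a $W$-environment for $\mathcal S$. On it $\Psi$ fails to converge to $t$. ■

**(12) LEMMA:** Suppose that $\mathcal L$ is countably compact and $\theta$ is $W$-detectable in $T$. Then each of $\theta$ and $\neg\theta$ is equivalent in $T$ to a first-order $\exists\forall$ sentence over $W$.

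PROOF: By symmetry we need only treat $\theta$. Let $\Psi$ detect it, and let $\mathcal S\models T\cup\{\theta\}$. Take a locking pair $(\sigma,p)$ whose variables $\bar v$ form a nonempty tuple. Let $\Pi$ be the set of universal $W$-formulas in $\bar v$ that $p$ satisfies.

Suppose that $\mathcal U\models T$ and that $q$ satisfies $\Pi$ in $\mathcal U$. Since $\bigwedge\sigma\in\Pi$, there is an environment for $\mathcal U$ that begins with $\sigma$, via an extension of $q$. Each of its initial segments $\tau\supseteq\sigma$ is satisfied in $\mathcal S$ by an extension of $p$. Otherwise $\forall\bar y\,\neg\bigwedge\tau$ would belong to $\Pi$, where $\bar y$ lists the remaining variables of $\tau$. So $\Psi$ converges to $t$ on this environment, and $\mathcal U\models\theta$.

After a renaming we may suppose that a new relation symbol $C$ is available. We have shown that
$$T\cup\{\neg\theta,\ \exists\bar v\,C\bar v\}\cup\{\forall\bar v(C\bar v\to\pi)\mid\pi\in\Pi\}$$
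is unsatisfiable. By compactness, and since $\Pi$ is closed under conjunction up to equivalence, $T\models(\exists\bar v\,\pi)\to\theta$ for some $\pi\in\Pi$.

Thus every model of $T\cup\{\theta\}$ satisfies an $\exists\forall$ sentence over $W$ that implies $\theta$ in $T$. By compactness again, $\theta$ is equivalent in $T$ to a finite disjunction of such sentences. ■

PROOF OF LEMMA (8): Let $B$ and $\prec$ witness Definition (6) for VAL. Let $W$ be VOC or $V(\theta)$, according to the kind of scientist wanted.

Using the oracle, list all triples $(T_i,\varphi_i,\varphi_i')$ in which $T_i$ is a finite subset of $T$ and $\varphi_i,\varphi'_i$ are $\exists\forall$ sentences over $W$. Put
$$\psi_i\ =\ \bigwedge T_i\to\big((\theta\leftrightarrow\varphi_i)\wedge(\neg\theta\leftrightarrow\varphi'_i)\big).$$
Suppose that $\theta$ is $W$-detectable in $T$. By Lemma (12) and compactness, some $\psi_i$ is valid. Let $\mathcal S\models T$, and let $e$ be a $W$-environment for $\mathcal S$. We claim that $\mathcal S\models\theta$ if and only if:

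**(13)** There are $n$ and a nonempty $I\subseteq\{0,\dots,n\}$ such that:

(a) $B$ converges to $n$ on $\psi_0,\psi_1,\dots$;

(b) $\psi_i\prec\psi_j$ whenever $i\in I$, $j\leq n$ and $j\notin I$;

(c) $\mathcal S\models\varphi_i$ for all $i\in I$.

If $\mathcal S\models\theta$, let $n$ be the limit of $B$ and take $I=\{i\leq n\mid\psi_i\text{ is valid}\}$. Conversely, assume (13). By (a), some $\psi_j$ with $j\leq n$ is valid. If $I$ contained no index of a valid sentence, then (b) would put an invalid sentence in the relation $\prec$ to $\psi_j$, which is impossible. So $\psi_i$ is valid for some $i\in I$, and (c) gives $\mathcal S\models\theta$.

In the same way, $\mathcal S\models\neg\theta$ if and only if (13) holds with $\varphi_i'$ in place of $\varphi_i$.

Both versions of (13) are $\Sigma^0_2$ in $T$ and $e$, uniformly in $\theta$. For (c) this uses the elementarity of the sample: an $\exists\forall$ sentence holds in $\mathcal S$ just in case there are variables $\bar v$ such that, for all variables $\bar w$, its matrix holds of $\bar v,\bar w$ according to $e$.

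Write the two versions as $\exists a\forall b\,C_t(a,b)$ and $\exists a\forall b\,C_f(a,b)$, with $C_t,C_f$ computable from $\theta,T,e$. On input $(\theta,\bar e_s)$, let $a_t$ be the least $a<s$ for which no counterexample $b<s$ to $C_t$ is found in $s$ steps using only $\bar e_s$. Let $a_t=s$ if there is none. Define $a_f$ likewise. The machine answers $t$ if $a_t\leq a_f$, and $f$ otherwise. The number attached to the true version stays bounded, while the other tends to infinity. So the answers converge correctly. ■

For the converse lemmas, we must pose problems that force the machine to reveal something about VAL. The obstacle is that we have no effective way of supplying data from models of a given sentence. We therefore place such models on sets defined by universal formulas, so that finite data never show a point to belong to one. This way of hiding information resembles a construction of Marker (1989).

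In both proofs, $M$ is the given machine, and $W$ is VOC or $V(\theta)$ according as (7)a or (7)b is assumed.

PROOF OF LEMMA (9): By a fixed recursive renaming, we may assume that the binary symbols $R,E_0,E_1,\dots$ occur in no sentence of $d$. Let $\theta=\forall x\exists y\,Rxy$ and $\alpha_j(x)=\forall z\,E_jxz$. Let $\varepsilon_j$ be the existential sentence saying that more than $j$ points satisfy $Rxx$. For each pair $(j,\varphi)$ in $d$, put into $T$ the axiom

**(14)** $\quad\langle\alpha_j\rangle\varphi\ \vee\ (\theta\leftrightarrow\varepsilon_j).$

Following Craig's padding trick, we conjoin the $s$th axiom with a tautology containing the $s$th symbol of VOC. Membership in $T$ is then decidable from $d$, uniformly.

Suppose that some $\Gamma^d_j$ is unsatisfiable. In every structure, $\langle\alpha_j\rangle\varphi$ fails for some $\varphi\in\Gamma^d_j$. Hence $T\models\theta\leftrightarrow\varepsilon_j$. So $\theta$ is $W$-detectable in $T$, by waiting for witnesses to $\varepsilon_j$. Therefore $M^T$ detects it.

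Call $\sigma\in\mathrm{SEQ}_W$ *safe* if it is satisfiable and no satisfiable $\tau\supseteq\sigma$ in $\mathrm{SEQ}_W$ has $M^T(\theta,\tau)=f$. We establish two facts.

**(15)** Some $\sigma$ is safe.

Suppose not, and build an increasing chain of satisfiable sequences. At stage $k$, first extend so that $M^T$ answers $f$. Next append the $k$th atomic $W$-formula or its negation, preserving satisfiability. Then append $Rv_kw$, where $v_k$ is the $k$th variable and $w$ is new. Finally, for another new variable $w'$, append $Rw'w'$ and the formulas $w'\neq v$ for all variables $v$ used earlier.

The union is a $W$-environment for a countable structure, via a surjective assignment. This structure satisfies $\theta$ and every $\varepsilon_i$, so it is a model of $T$. But $M^T$ answers $f$ infinitely often. This proves (15).

**(16)** If $\sigma$ is safe and has $n$ variables, then one of $\Gamma^d_0,\dots,\Gamma^d_n$ is unsatisfiable.

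Suppose instead that $\mathcal H_i\models\Gamma^d_i$ for each $i\leq n$. We may take $R,E_0,E_1,\dots$ to be empty in these structures. Let $\mathcal D$ be a structure with at most $n+1$ points in which $\sigma$ is satisfied. Form the disjoint union of $\mathcal D,\mathcal H_0,\dots,\mathcal H_n$. For each $i\leq n$, add to $E_i$ every pair whose first coordinate lies in $\mathcal H_i$. Call the result $\mathcal U$.

For $i\leq n$, the formula $\alpha_i$ defines $|\mathcal H_i|$ in $\mathcal U$, so the axioms (14) with index $i$ hold by their first disjunct. The sentence $\theta$ is false in $\mathcal U$, and so is $\varepsilon_i$ for $i>n$. Hence the other axioms hold by their second disjunct. Thus $\mathcal U\models T\cup\{\neg\theta\}$. Since $\sigma$ begins an environment for $\mathcal U$, it is not safe. This proves (16).

Satisfiability of members of $\mathrm{SEQ}_W$ is decidable, so the unsafe sequences can be enumerated from $d$. Let $B(\bar d_s)$ be the number of variables in the first $\sigma$ not shown to be unsafe in $s$ steps using only $\bar d_s$. By (15) and (16), $B$ is as required. ■

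PROOF OF LEMMA (10): Let sentences $\psi_0,\psi_1$ be given. Choose a ternary symbol $E$ that occurs in neither, and put
$$\alpha(x,u)=\forall z\,Euxz,\qquad\gamma_i=\langle\alpha\rangle\neg\psi_i,\qquad T=\{\gamma_0\vee\gamma_1\}.$$
Let $\theta$ be $\gamma_1$, conjoined with a tautology so that $V(\theta)$ includes $E$, $V(\psi_0)$ and $V(\psi_1)$. If $\psi_0$ is valid then $T\models\theta$. If $\psi_1$ is valid then $T\models\neg\theta$. In either case $\theta$ is trivially detectable, so $M^T$ detects it.

Call a structure *plain* if every symbol outside $V(\theta)$ is empty in it. A *condition* is a pair $(\sigma,F)$, with $\sigma\in\mathrm{SEQ}_W$ and $F\subseteq var(\sigma)^2$, such that some assignment to a plain structure satisfies $\sigma$ together with $\alpha(x,u)$ for all $(x,u)\in F$. Universal formulas pass to substructures, so it is decidable whether a pair is a condition. Define:

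**(17)** $\psi_0\prec\psi_1$ if and only if there is a condition $(\sigma,F)$ such that no condition $(\tau,F)$ with $\tau\supseteq\sigma$ has $M^T(\theta,\tau)=f$.

This relation is $\Sigma^0_2$. There are two cases to check.

*Case 1: $\psi_0$ is invalid and $\psi_1$ is valid.* Let $(\sigma,F)$ be any condition, witnessed by an assignment $p$ to a plain structure $\mathcal D$. Take a plain $\mathcal H\models\neg\psi_0$ in which $E$ is empty. Form the disjoint union of $\mathcal D$, $\mathcal H$ and a new point $b$. For every point $c$ of the union, add to $E$ the triples $(b,a,c)$ with $a\in|\mathcal H|$, and the triples $(p(u),p(x),c)$ with $(x,u)\in F$.

In the resulting plain structure $\mathcal U$, the formula $\alpha(x,b)$ defines $|\mathcal H|$. So $\mathcal U\models\gamma_0$, and hence $\mathcal U\models T\cup\{\neg\theta\}$. Moreover $p$ witnesses $(\sigma,F)$ in $\mathcal U$. On an environment for $\mathcal U$ that begins with $\sigma$, via an extension of $p$, the machine answers $f$ at some $\tau\supseteq\sigma$. Then $(\tau,F)$ is a condition. Hence $\psi_0\not\prec\psi_1$.

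*Case 2: $\psi_0$ is valid and $\psi_1$ is invalid.* Take a plain $\mathcal H\models\neg\psi_1$ in which $E$ is empty. Let $\mathcal S_0$ result from adding a new point $b$ and putting into $E$ all triples $(b,a,c)$ with $a\in|\mathcal H|$. Let $\mathcal K$ be the class of plain extensions of $\mathcal S_0$ in which $\alpha(a,b)$ holds for every $a\in|\mathcal H|$. This class is closed under unions of chains. The usual chain construction therefore gives an existentially closed member $\mathcal S$:

**(18)** Every finite set of basic formulas with parameters from $\mathcal S$ that is satisfied in an extension of $\mathcal S$ belonging to $\mathcal K$ is satisfied in $\mathcal S$.

Add to $\mathcal S$ one new point $c$ and just the triples $(b,a,c)$ with $a\in|\mathcal H|$. This extension lies in $\mathcal K$. By (18), $\alpha(a,b)$ fails in $\mathcal S$ for every $a\notin|\mathcal H|$. So $\alpha(x,b)$ defines $|\mathcal H|$, and $\mathcal S\models T\cup\{\theta\}$.

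By Lemma (11), take a locking pair $(\sigma,p)$ for $M^T$ and $\mathcal S$. Extend it so that $b\in range(p)$ and so that $\sigma$ contains every basic $V(\theta)$-formula in its variables that $p$ satisfies. Let $F$ consist of all $(x,u)\in var(\sigma)^2$ with $\mathcal S\models\alpha(p(x),p(u))$. Then $(\sigma,F)$ is a condition.

Let $(\tau,F)$ be a condition with $\tau\supseteq\sigma$, witnessed by an assignment $q$ to a plain $\mathcal D$. The assignments $p$ and $q{\restriction}var(\sigma)$ pick out isomorphic substructures. So we may assume that $q\supseteq p$ and $|\mathcal D|\cap|\mathcal S|=range(p)$.

Take the union of $\mathcal S$ and $\mathcal D$, and add to $E$ all triples $(b,a,c)$ with $a\in|\mathcal H|$ and $c\in|\mathcal D|-|\mathcal S|$. None of these triples lies within $\mathcal S$. Those lying within $\mathcal D$ were already in $E$, by the choice of $F$. So we obtain a member of $\mathcal K$ that has both $\mathcal S$ and $\mathcal D$ as substructures. By (18), $\tau$ is satisfied in $\mathcal S$ by an extension of $p$. Hence $M^T(\theta,\tau)=t$. This shows that $\psi_0\prec\psi_1$. ■

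Theorem (7) is now proved.

**(19) COROLLARY:** Let $\mathcal L$ be an effective logic.

(a) If $\mathcal L$ is countably compact and VAL is $\Sigma^0_2$, then $\mathcal L$ has a universal scientist.

(b) $\mathcal L$ is countably compact if and only if some machine becomes a universal scientist for $\mathcal L$ when given one fixed additional oracle.

PROOF: (a) Let $a\in\mathrm{VAL}$ iff $\exists y\forall z\,C(a,y,z)$, with $C$ recursive. To locate, output $i$ for the first pair $(i,y)$ for which $\forall z\,C(x_i,y,z)$ has not yet been refuted. To compare, let $a\prec b$ mean $a\in\mathrm{VAL}$.

(b) The proof of Theorem (7) relativizes to any oracle, and VAL is locatable and comparable relative to itself. ■

**(20) EXAMPLE:** The following logics are countably compact and have recursively enumerable sets of validities:

- the logic with "there are uncountably many" (Keisler, 1970);
- the logic with "has cofinality $\omega$" (Shelah, 1975);
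- stationary logic (Barwise, Kaufmann & Makkai, 1978).

So each has a universal and a PC-universal scientist.

Under $\diamondsuit$, the logic of Magidor & Malitz (1977) has the same two properties. But it is consistent with ZFC that this logic is not countably compact (Abraham & Shelah, 1993). Thus, if ZFC is consistent, it does not decide whether Magidor-Malitz logic has a universal scientist.

Theorem (7) also accounts, in the present paradigm, for the role of the Löwenheim-Skolem property in OSW. Universality implies countable compactness, and a regular logic with both countable compactness and the Löwenheim-Skolem property is no stronger than first-order logic (Lindström, 1969).

## 4 Induction without deduction

One might expect the converse of Corollary (19)a, since a machine that converges in the limit ordinarily yields $\Sigma^0_2$ information. The next theorem gives a case in which the converse holds, and shows how badly it fails in general. $K$ is the halting problem.

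**(21) THEOREM:**

(a) If an effective logic has a universal scientist, then VAL is $\Pi^1_1$.

(b) If in addition $\overline K\leq_m\mathrm{VAL}$, then VAL is $\Sigma^0_2$. In particular, no effective logic with a universal scientist has VAL $\Pi^0_2$-hard for $\leq_m$.

(c) There is a Lindström quantifier $Q$ such that $\mathcal L(Q)$ is an effective logic with a universal scientist and $\mathrm{VAL}\equiv_T\mathcal O$.

Here $\mathcal L(Q)$ is first-order logic with $Q$ adjoined, in its ordinary syntax.

Part (c) depends on the following theorem, which is proved in Section 5. Recall that $X\leq_eA$ means that there is an r.e. set of pairs $(x,D)$, with $D$ finite, such that $x\in X$ iff $D\subseteq A$ for some such pair. We call these pairs *derivations of $x$*.

**(22) THEOREM:** For every $A\subseteq N$ there is a Lindström quantifier $Q$ such that $\mathcal L(Q)$ is a countably compact effective logic and $A\leq_m\mathrm{VAL}\leq_eA$.

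We also need the ranking of arguments described in the introduction. For the connection between weak semirecursiveness and orderings, see Kummer & Stephan (1993).

**(23) LEMMA:** Let $A$ be an initial segment of a recursive linear order, and let $X\leq_eA$. Then $X$ is comparable. If $A$ is well-ordered, then $X$ is also locatable.

PROOF: Discard the derivations $(x,D)$ in which $D$ is not contained in the domain of the order. Let the *rank* of $(x,D)$ be the greatest element of $D$. For empty $D$, use a new least element, counted as belonging to $A$. Then $x\in X$ iff $x$ has a derivation with rank in $A$.

Let $x\prec y$ mean that some derivation of $x$ has lower rank than every derivation of $y$. This relation is $\Sigma^0_2$ and witnesses comparability.

To locate, enumerate the derivations of all entries of the input sequence. Hold the first one found, and replace the one held only when another of strictly lower rank appears. Output the position of the entry for which it was found, or 0 if none is yet held. If some entry is in $X$, the rank held eventually falls into $A$. If $A$ is well-ordered, it then changes only finitely often. So the output converges to the position of a member of $X$. ■

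PROOF OF THEOREM (21): For (a) and (b), let $B$ witness that VAL is locatable.

(a) Suppose first that there is a finite sequence $\rho$ of invalid sentences such that $B$ has the same value $n$ on all finite extensions of $\rho$ by invalid sentences. We may assume that $\rho$ has length greater than $n$. Then $\psi$ is valid iff $B$ differs from $n$ on some extension of $\rho$ by copies of $\psi$. So VAL is r.e.

If there is no such $\rho$, then every invalid sentence begins an infinite sequence on which $B$ diverges. No valid sentence does. So $\psi$ is valid iff $B$ converges on every infinite sequence that begins with $\psi$. This is a $\Pi^1_1$ condition.

(b) Since $\overline K\leq_m\mathrm{VAL}$, we can pass effectively from a $\Pi^0_1$ statement to a sentence that is valid just in case the statement is true. By the recursion theorem there is, uniformly in $\psi$, a recursive sequence $x$ such that $x_0=\psi$ and, for $j\geq1$,
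$$x_j\text{ is valid}\iff B(\bar x_s)<j\text{ for all }s.$$
If $\psi$ is valid, then $B$ converges on $x$, so its values are bounded. Conversely, suppose that they have maximum $m$. Then $x_{m+1}$ is valid and $x_1,\dots,x_m$ are not. Hence $B$ converges on $x$ to some $n\leq m$, and one of $x_0,\dots,x_n$ is valid. That one must be $\psi$. Thus $\psi$ is valid iff $B$ is bounded on $x$, which is a $\Sigma^0_2$ condition.

(c) We use a standard coding of $\mathcal O$ into a leftmost path. Take uniformly recursive trees $Y_n$ of finite sequences of numbers such that $Y_n$ has no infinite path iff $n\in\mathcal O$. Let $Y'_n$ have a copy of $Y_n$ above the node $\langle0\rangle$, and one further path $1,1,1,\dots$. Fix a recursive pairing function that is increasing in each argument. Let $Y$ be a recursive tree whose paths are the functions $h$ such that, for every $n$, the column $\lambda k.h(\langle n,k\rangle)$ is a path of $Y'_n$.

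Let $h$ be the leftmost path of $Y$. Its columns are the leftmost paths of the $Y'_n$. So $h(\langle n,0\rangle)=1$ iff $n\in\mathcal O$.

Let $A$ be the set of nodes of $Y$ that lie to the left of $h$. It is an initial segment of the Kleene-Brouwer order on $Y$. It is well-ordered, since an infinite descending sequence in $A$ would converge to a path to the left of $h$. Moreover $A$ computes $h$, because $h(m)$ is the least $i$ such that $\bar h_m$ followed by $i$ lies in $Y-A$. Hence $\mathcal O\leq_TA$.

Apply Theorem (22) to $A$. By Lemma (23) and Theorem (7), $\mathcal L(Q)$ has a universal scientist. We have $\mathcal O\leq_TA\leq_m\mathrm{VAL}$, and $\mathrm{VAL}\leq_m\mathcal O$ by part (a). ■

**(24) COROLLARY:** There are two logics of the form $\mathcal L(Q)$, each with a universal scientist, such that no effective logic into which both can be recursively translated (preserving models) has a universal scientist.

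PROOF: Take the logic of Theorem (21)c, and the logic given by Theorem (22) for $A=\overline K$. In the second, VAL is $\Sigma^0_2$, so Corollary (19)a applies. In a common extension, $\overline K\leq_m\mathrm{VAL}$ and $\mathcal O\leq_T\mathrm{VAL}$. Now use Theorem (21)b. ■

Neither of the two conditions on VAL can be dropped from Theorem (7).

**(25) PROPOSITION:** Among the countably compact effective logics $\mathcal L(Q)$, there is one for which VAL is comparable but not locatable, and one for which it is locatable but not comparable.

PROOF: For the first, apply Theorem (22) to an initial segment of the rationals that is not $\Pi^1_1$. By Lemma (23), VAL is comparable. It is not $\Pi^1_1$, so by the proof of Theorem (21)a it is not locatable.

For the second, take a recursive tree $Y$ with exactly one infinite path $h$, where $h$ is not arithmetical. Such a tree exists because Tarski's clauses make true arithmetic the unique solution of a $\Pi^0_2$ condition, and adjoining least witnesses turns this into a $\Pi^0_1$ condition on a function. Apply Theorem (22) to the set $A$ of finite sequences that are not initial segments of $h$.

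If VAL were comparable, then $A$ would be too, say by $\prec$. Then $\bar h_n$ would be the unique sequence of length $n$ that bears $\prec$ to no other sequence of length $n$. This would make $h$ arithmetical.

To locate, enumerate the derivations $(x_i,D)$ of the entries of the input. Maintain a finite set $F$ of nodes of $Y$, initially containing just the root, and an output, initially 0. When $(x_i,D)$ appears, replace each $\nu\in F$ that has no initial segment in $D$ by the members of $D\cap Y$ that extend $\nu$. If any node is replaced, raise the output to $i$, should it be smaller.

Just after $D$ is treated, every node of $F$ has an initial segment in $D$. So if $F$ contains an initial segment of $h$ at every stage, then every $D$ contains one, and no entry is valid.

Suppose now that some entry is valid. If there were infinitely many replacements, König's lemma would give an infinite chain of nodes, beginning with the root, each replacing the one before. Their union would be $h$, so $F$ would always contain an initial segment of $h$. Hence there are finitely many replacements, and the output converges to some $n$.

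If $x_0,\dots,x_n$ were all invalid, then every $D$ causing a replacement would contain an initial segment of $h$. By induction, $F$ would again always contain one. So one of $x_0,\dots,x_n$ is valid. ■

## 5 Compact logics with prescribed validities

It remains to prove Theorem (22). We use the stationary-set invariant of linear orders that underlies a quantifier of Shelah (1975), and Hutchinson's (1976b) method of proving completeness with models of set theory. The closest construction is that of Shelah & Väänänen (2006, Sec. 4), who combine these tools to obtain a recursively compact logic that is not countably compact. What we add is a way of giving different theories disjoint supplies of invariants. One quantifier can then be defined to suit all the theories at once.

A binary relation is *$\omega_1$-like* if it is a strict linear order of an uncountable field in which each point has countably many predecessors. A *filtration* of it is a nondecreasing, continuous sequence $(I_\alpha)_{\alpha<\omega_1}$ of countable initial segments that exhausts the field. Its *invariant* is the class, modulo the nonstationary ideal NS, of
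$$\{\alpha<\omega_1\mid\text{the complement of }I_\alpha\text{ in the field has a least element}\}.$$
Any two filtrations agree on a club, so the invariant depends only on the isomorphism type.

The class of every $X\subseteq\omega_1$ is an invariant. To realize it, take the ordered sum over $\alpha<\omega_1$ of copies of $1+\mathbb Q$ for $\alpha\in X$ and of $\mathbb Q$ for $\alpha\notin X$. Let INV be $\mathcal P(\omega_1)/\mathrm{NS}$ with its least and greatest elements removed.

**(26) DEFINITION:** Let $G\subseteq\mathrm{INV}^2$. The quantifier $Q_G$ applies to two definable binary relations. It asserts that both are $\omega_1$-like and that their pair of invariants belongs to $G$.

Since $Q_G$ refers only to the fields of the two relations, it relativizes. So $\mathcal L(Q_G)$ is an effective logic. Its syntax does not depend on $G$.

Fix $A\subseteq N$, and let $p_n$ be the $n$th prime. Say that the directed graph $G$ *avoids $A$* if it has no closed walk of length $p_n$ for any $n\in A$.

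Let Z be ZFC without Power Set, formulated with Collection and the well-ordering principle, together with the statement that $\omega_1$ and $\mathcal P(\omega_1)$ exist. This theory holds in $H(\kappa)$ for every regular $\kappa>2^{\aleph_1}$.

**(27) DEFINITION:** A set $\Gamma$ of sentences is *coherent* if the following first-order theory, in the language of set theory with constants $\mathbf S$ and $\mathbf G$, is consistent:

(a) Z, together with "$\mathbf S$ is a structure" and "$\mathbf G\subseteq\mathrm{INV}^2$";

(b) for each $n\in A$, "$\mathbf G$ has no closed walk of length $p_n$";

(c) for each $\varphi\in\Gamma$, "$\mathbf S$ satisfies $\varphi$ when $Q$ is read as $Q_{\mathbf G}$."

The statements in (c) are the direct translations into set theory, defined by recursion on $\varphi$.

If $\Gamma$ has a model in $\mathcal L(Q_G)$ for some $G$ that avoids $A$, then $\Gamma$ is coherent, as a sufficiently large $H(\kappa)$ shows. The main point is that the converse holds with one fixed graph.

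**(28) LEMMA:** There is a $G$ avoiding $A$ such that every coherent $\Gamma$ has a model in $\mathcal L(Q_G)$.

PROOF OF THEOREM (22) FROM LEMMA (28): For this $G$, satisfiability is the same as coherence. Countable compactness therefore follows from first-order compactness.

A sentence $\varphi$ is valid iff, for some finite $D\subseteq A$, the theory of Definition (27) is inconsistent when $\Gamma=\{\neg\varphi\}$ and $A$ is replaced by $D$. Hence $\mathrm{VAL}\leq_eA$.

Let $\chi_n$ be the sentence saying that $p_n$ given binary relations are $\omega_1$-like and that their invariants, in order, form a closed walk. It is a conjunction of $p_n$ applications of $Q$. If $n\in A$, then $\neg\chi_n$ is valid. If $n\notin A$, let $G'$ be a directed cycle on $p_n$ members of INV. The lengths of its closed walks are multiples of $p_n$, so it avoids $A$. Since $\chi_n$ has a model in $\mathcal L(Q_{G'})$, the set $\{\chi_n\}$ is coherent, and so it has a model in $\mathcal L(Q_G)$. Thus $n\in A$ iff $\neg\chi_n$ is valid. ■

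The next lemma is due to Hutchinson (1976a). We include the proof to make clear that Z suffices.

**(29) LEMMA:** Let $\mathcal M$ be a countable model of Z, and let $X$ be a stationary subset of $\omega_1$ in the sense of $\mathcal M$. There is a countable elementary extension of $\mathcal M$ containing an ordinal $c\in X$ whose predecessors are exactly the countable ordinals of $\mathcal M$.

PROOF: Using Fodor's lemma in $\mathcal M$, choose stationary sets $X=X_0\supseteq X_1\supseteq\cdots$ of $\mathcal M$ with the following property. For each $h:\omega_1\to\omega_1$ in $\mathcal M$ there is an $X_n$ on which either $h$ is constant or $h(\beta)\geq\beta$ throughout. Applied to characteristic functions, this shows that the $X_n$ generate an ultrafilter on the subsets of $\omega_1$ in $\mathcal M$.

Form the ultrapower of $\mathcal M$ by its own functions with domain $\omega_1$. Collection and the well-ordering principle give Łoś's theorem. Let $c$ be the class of the identity. Then $c\in X$. Every countable ordinal of $\mathcal M$ lies below $c$, because the sets in the ultrafilter are unbounded. Anything below $c$ is represented by a function that is regressive on a set in the ultrafilter, and hence constant on some $X_n$. ■

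PROOF OF LEMMA (28): Partition $\omega_1$ into stationary sets $P_{\xi\eta k}$, for $\xi,\eta<\omega_1$ and $k\in N$. The same partition will serve for all theories.

Let $\Gamma$ be coherent, and regard it as a subset of $N$. We build a continuous elementary chain $(\mathcal M_\alpha)_{\alpha<\omega_1}$ of countable models, starting from a model of the theory in Definition (27). Along the way we choose a stationary set $X_\xi$ of $\mathcal M_\xi$ for each $\xi$. By the usual bookkeeping, we arrange that every stationary set of every $\mathcal M_\alpha$ is some $X_\xi$.

Let $\alpha\in P_{\xi\eta k}$. We obtain $\mathcal M_{\alpha+1}$, with its new ordinal $c_\alpha$, by applying Lemma (29) to the following set:

**(30)** $X_\xi$, if $\xi,\eta\leq\alpha$ and $k\in\Gamma$; $\quad X_\eta$, if $\xi,\eta\leq\alpha$ and $k\notin\Gamma$; $\quad\omega_1$ otherwise.

Let $\mathcal N_\Gamma$ be the union of the chain. Each step end-extends the countable ordinals. So the predecessors of $c_\alpha$ in $\mathcal N_\Gamma$ are exactly the countable ordinals of $\mathcal M_\alpha$. Consequently the $c_\alpha$ form an increasing, continuous, cofinal sequence in the $\omega_1$ of $\mathcal N_\Gamma$.

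It follows that $\mathcal N_\Gamma$ is correct about which of its sets are countable. Those it considers countable inject into its $\omega$, which has countably many members. The others receive an injection from its $\omega_1$, which has uncountably many.

For a subset $X$ of $\omega_1$ in $\mathcal N_\Gamma$, put
$$X^*=\{\alpha<\omega_1\mid\mathcal N_\Gamma\models c_\alpha\in X\}.$$
This map preserves the Boolean operations. If $X$ is a club of $\mathcal M_\beta$, then $c_\alpha$ is a limit point of $X$ for every $\alpha\geq\beta$, so $X^*$ contains a final segment of $\omega_1$. If $X=X_\xi$ is stationary, then by (30) $X^*$ contains a final segment of $P_{\xi\xi0}$. Hence $X\mapsto X^*$ induces a Boolean embedding $j_\Gamma$ of the algebra $\mathcal P(\omega_1)/\mathrm{NS}$ of $\mathcal N_\Gamma$ into the true one.

**(31)** A binary relation of $\mathcal N_\Gamma$ is $\omega_1$-like iff $\mathcal N_\Gamma$ considers it so. In that case, its true invariant is the image under $j_\Gamma$ of its invariant in $\mathcal N_\Gamma$.

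The first assertion follows from correctness about countability. For the second, let $(I_\beta)$ be a filtration in $\mathcal N_\Gamma$. Let $X$ be the set in $\mathcal N_\Gamma$ of those $\beta$ for which the complement of $I_\beta$ has a least element. Then $(I_{c_\alpha})_{\alpha<\omega_1}$ is a true filtration, and the set that it determines is $X^*$.

Let $\mathrm{INV}_\Gamma\subseteq\mathrm{INV}$ be the image under $j_\Gamma$ of the set INV of $\mathcal N_\Gamma$.

**(32)** If $\Gamma$ and $\Delta$ are distinct coherent sets, then $\mathrm{INV}_\Gamma$ and $\mathrm{INV}_\Delta$ are disjoint.

By symmetry, suppose that $k\in\Gamma-\Delta$. Let $X$ be stationary in $\mathcal N_\Gamma$, and let $Y$ have stationary complement in $\mathcal N_\Delta$. Say that $X$ has index $\xi$ in the construction for $\Gamma$, and that the complement of $Y$ has index $\eta$ in the construction for $\Delta$. By (30), every sufficiently large $\alpha\in P_{\xi\eta k}$ lies in $X^*-Y^*$. So $X^*$ and $Y^*$ differ on a stationary set. This proves (32).

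Now define $G$ to be the union, over all coherent $\Gamma$, of the images under $j_\Gamma$ of the graphs $\mathbf G$ of $\mathcal N_\Gamma$. By (32), every closed walk of $G$ lies within one of these images. So $G$ avoids $A$, by Definition (27)b. Also by (32), the restriction of $G$ to $\mathrm{INV}_\Gamma$ is exactly the image of the graph $\mathbf G$ of $\mathcal N_\Gamma$.

Finally, let $\mathcal S_\Gamma$ be the structure whose points and relations are those that $\mathcal N_\Gamma$ ascribes to $\mathbf S$. We show by induction on formulas that satisfaction in $\mathcal S_\Gamma$, with $Q$ read as $Q_G$, agrees with satisfaction in $\mathbf S$ as computed by $\mathcal N_\Gamma$.

Only the step for $Q$ needs comment. By the induction hypothesis and Separation, the two relations to which $Q$ is applied belong to $\mathcal N_\Gamma$. By (31), they are $\omega_1$-like just in case $\mathcal N_\Gamma$ says so, and their true invariants are then the images of those computed in $\mathcal N_\Gamma$. If either invariant is the least or greatest element of the algebra, the formula is false on both readings. Otherwise both lie in $\mathrm{INV}_\Gamma$, where $G$ agrees with the image of $\mathbf G$. This completes the induction. By Definition (27)c, $\mathcal S_\Gamma\models\Gamma$. ■
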